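# Early False Discoveries on the Lasso Path: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Bogdan and Candès showed that, with independent Gaussian predictors and linear sparsity, the false discovery proportion along the Lasso path is bounded below by an explicit function of the true positive proportion. They also showed that this function cannot be improved. We give a short proof of their whole theorem, including noiseless data, adaptive tuning and sharpness. It uses no approximate message passing, no Gaussian min-max theorem and no fixed point equations. Deleting one column of the design shows that the debiased Lasso errors are Gaussian. One algebraic identity then bounds the size of the selected model in terms of the norm of the residual, and this bound is the trade-off curve.

**Keywords.** Lasso path, false discovery rate, power, leave-one-out, Stein's lemma.

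## 1. Introduction

The Lasso is often used to decide which explanatory variables matter. Given a response $y=X\beta+z$ and an $n\times p$ design $X$, one computes
$$
\hat\beta(\lambda)=\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1
$$
and reports the set $A(\lambda)=\{j:\hat\beta_j(\lambda)\ne0\}$. With independent predictors and large effects, one might expect some $\lambda$ to separate the signals from the nulls. Su, Bogdan and Candès [18] proved that this fails when a fixed fraction of the coefficients is nonzero. They found the exact price, in false discoveries, of each level of power.

Their proof starts from the approximate message passing (AMP) theory of Bayati and Montanari [2, 3]. That theory describes the Lasso at one value of $\lambda$, with positive noise, through the solution of two nonlinear equations. The description is then extended to all $\lambda$, extended again to zero noise, and optimized over the distribution of the effects.

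This paper shows that the equations can be bypassed. The trade-off is governed by an observable quantity,
$$
\alpha(\lambda)=\frac{\lambda\sqrt n}{\|y-X\hat\beta(\lambda)\|}. \tag{1.1}
$$
For two explicit functions $F$ and $S$, the Lasso selects about $pF(\alpha)$ null variables and at most about $pS(\alpha)$ variables in all. Eliminating $\alpha$ gives the curve of [18]. We never need to compute $\alpha$, or even to know that it converges.

## 2. The Trade-off and Its Boundary

### 2.1. The working model

The assumptions are those of [18]. The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and those of $z$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. The coefficients $\beta_j$ are i.i.d. copies of a variable $\Pi$ with $\mathbb E\Pi^2<\infty$ and $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$. The three objects $X,\beta,z$ are independent, and $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$.

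Let $V(\lambda)$ count the selected variables with $\beta_j=0$. The false discovery proportion and the true positive proportion are
$$
\mathrm{FDP}(\lambda)=\frac{V(\lambda)}{|A(\lambda)|\vee1},\qquad
\mathrm{TPP}(\lambda)=\frac{|A(\lambda)|-V(\lambda)}{\#\{j:\beta_j\ne0\}\vee1}.
$$

### 2.2. Main result

The function $q^\star$ and its domain $[0,u^\star]$ depend only on $\delta$ and $\epsilon$. They are defined in Section 2.3.

**Theorem 2.1** (Su, Bogdan and Candès). *Fix $\lambda_0>0$ and $\eta>0$.*

*(a) If $\sigma=0$, then with probability tending to one,*
$$
\mathrm{TPP}(\lambda)\le u^\star\quad\text{and}\quad \mathrm{FDP}(\lambda)\ge q^\star(\mathrm{TPP}(\lambda))-\eta\qquad\text{for all }\lambda\ge\lambda_0. \tag{2.1}
$$

*(b) The same holds if $\sigma>0$.*

*(c) For any data-dependent $\hat\lambda\ge\lambda_0$, the probability that $\mathrm{FDP}(\hat\lambda)<q^\star(\mathrm{TPP}(\hat\lambda))-\eta$ tends to zero.*

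*(d) Let $q\ge q^\star$ be continuous on $[0,u^\star]$, with strict inequality somewhere. Then (a) and (b) fail for $q$. More precisely, given $\bar\sigma\ge0$, there is a prior $\Pi$ with the following property. For every $\sigma\in[0,\bar\sigma]$ and all small enough $\eta$, the event (2.1) with $q$ in place of $q^\star$ has probability tending to zero.*

### 2.3. The boundary curve

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $N(t)=1-2\Phi(-t)$. Following [18], let $t^\star(u)$ be the largest positive root of
$$
\frac{2(1-\epsilon)\left[(1+t^2)\Phi(-t)-t\phi(t)\right]+\epsilon(1+t^2)-\delta}{\epsilon\left[(1+t^2)N(t)+2t\phi(t)\right]}=\frac{1-u}{N(t)}, \tag{2.2}
$$
and set
$$
q^\star(u)=\frac{F(t^\star(u))}{F(t^\star(u))+\epsilon u},\qquad F(t)=2(1-\epsilon)\Phi(-t).
$$
By convention, $t^\star(0)=\infty$ and $q^\star(0)=0$.

When $\delta<1$, let $t_0$ be the positive root of $\delta tN(t)=2(1-\delta)\phi(t)$. Then $\epsilon^\star=1-(1-\delta)/N(t_0)$ is the Donoho–Tanner threshold. The right endpoint of the domain is
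$$
u^\star=1-\frac{(1-\delta)(\epsilon-\epsilon^\star)}{\epsilon(1-\epsilon^\star)}\quad\text{if }\delta<1\text{ and }\epsilon>\epsilon^\star,\qquad u^\star=1\quad\text{otherwise}.
$$

We shall use the curve in parametric form. For $t>0$, define
$$
\ell(t)=\frac{2t\phi(t)}{N(t)},\qquad S(t)=\frac{\delta+\ell(t)}{1+t^2+\ell(t)},\qquad U(t)=\frac{S(t)-F(t)}{\epsilon}.
$$
Equation (2.2) is a rearrangement of $u=U(t)$, so the boundary consists of points $(U(t),F(t)/S(t))$. Parts (a)–(c) will follow from the next statement.

**Proposition 2.2.** *Uniformly over $\lambda$ in any compact subinterval of $(0,\infty)$,*
$$
\frac{V(\lambda)}p=F(\alpha(\lambda))+o_{\mathbb P}(1),\qquad \frac{|A(\lambda)|}p\le S(\alpha(\lambda))+o_{\mathbb P}(1).
$$

### 2.4. Sharpness

We compute the slack in the second relation exactly. One part of it comes from the noise, and the other comes from effects of the same order as the selection threshold. Both are small when the effects are strong and spread over many orders of magnitude. For part (d) we therefore use a log-uniform prior. Wang, Yang and Su [23, Remark 2.2] discovered, using AMP, that such priors approach the boundary.

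### 2.5. Technical novelties and earlier work

The treatments of the trade-off that we know of [18, 22, 23] all rest on AMP. Another route to the distribution of the Lasso, uniformly in $\lambda$, is the Gaussian min-max analysis of Miolane and Montanari [15] and of Celentano, Montanari and Wei [9]. Both routes require a substantial theory and a study of the fixed point equations. The proof below uses neither theory and no lemma from [18]. Beyond textbook probability, it needs only the four standard facts listed in Appendix A.

Three things make it short.

* The leave-one-out argument is closed using the random support size and residual norm. Their limits are never identified.
* Nothing is divided by $\sigma$, so noiseless data need no separate argument.
* The concavity lemma and the optimization over priors in [18] reduce to the fact that $\cosh$ increases on $[0,\infty)$.

Many of the individual ideas are not ours.

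* Leave-one-out analysis descends from the cavity method. It was developed for regression by El Karoui [11] and applied to the Lasso in [13].
* The closest precedent for our use of it is [9, Lemma B.10]. There, Stein's formulas are applied to a leave-one-out Lasso residual, while the support size is controlled by Gaussian comparison. Bellec and Zhang [6] derive debiasing from Stein's formula, and Ota [16] combines column deletion with AMP.
* The Gaussian limit in Lemma A.1 is known in various forms [6, 9, 12, 15]. We prove it from scratch. Bounding support changes by anti-concentration also appears in [14].
* Estimates of false discoveries resembling $pF(\alpha)$ appear in [8, 10]. Identity (A.2) is closely related to the noise estimators of [1, 4].
* Lemma B.1(i), and its use to bound $\|\hat\beta\|$, can be found in [5] and the references there.
* The grid argument of Appendix C follows the pattern of [18].

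## 3. Why Is the Model Size Bounded?

This section is informal and is not used in the proofs. The Lasso residual $r$ is the projection of $y$ onto a polyhedron, and it lies on a face of dimension $n-|A|$. When $y$ moves slightly in a fresh random direction, the residual therefore retains a fraction $\kappa=1-|A|/n$ of the movement.

From the point of view of the other variables, the $j$th column is such a direction. It enters with coefficient $\beta_j-\hat\beta_j$. This suggests
$$
X_j^\top r\approx\frac{\|r\|}{\sqrt n}\,W_j+\kappa(\beta_j-\hat\beta_j),\qquad W_j\sim\mathcal N(0,1).
$$
A null variable is thus selected when $|W_j|>\alpha$, which explains $F$.

Now multiply by $X_j^\top r$ and sum over $j$. Without noise, the result is
$$
n\|X^\top r\|^2/\|r\|^2\approx n+p-2|A|.
$$
Each selected variable contributes $\alpha^2$ to the left side. An unselected variable contributes least, on average, when it is null, and it then contributes $1-\ell(\alpha)$. Solving for $|A|$ gives $|A|\le pS(\alpha)$, up to lower order terms.

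## 4. Discussion

The boundary does not depend on the prior or the noise level, and our argument reaches it without solving any problem that depends on them. For the same reason, the argument does not identify the limiting path for a particular prior. For that finer question, and for the analysis of the two-level prior used in [18], see [15, 18]. It would be interesting to know whether the residual gives an equally simple parametrization for correlated designs.

## Appendix A. Road Map

**Notation.** Fix an interval $\Lambda=[\lambda_0,\lambda_1]\subset(0,\infty)$. Positive constants $c,C$ may change from line to line. They depend on the model and on $\Lambda$, but not on $n$ or on $\lambda\in\Lambda$. We abbreviate "with probability tending to one" to w.h.p., and write $\xi\le o_{\mathbb P}(1)$ when the positive part of $\xi$ tends to zero in probability. Suppressing $\lambda$, put
$$
r=y-X\hat\beta,\quad g=X^\top r,\quad \rho=\frac{\|r\|}{\sqrt n},\quad \alpha=\frac\lambda\rho,\quad s=\frac{|A|}p,\quad \kappa=1-\frac{|A|}n.
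$$
The optimality conditions say that $|g_j|\le\lambda$ for all $j$, and that $g_j=\lambda\operatorname{sgn}\hat\beta_j$ for $j\in A$. Comparing the objective with its value at zero gives
$$
\|r\|\le\|y\|,\qquad \|\hat\beta\|_1\le\|y\|^2/(2\lambda). \tag{A.1}
$$

**Standard facts.**

* **(F1)** For almost every $X$, the following holds for every response and every $\lambda>0$: the Lasso solution is unique and its selected columns are linearly independent [19]. In particular, $0\le\kappa\le1$.
* **(F2)** The map $y\mapsto r$ is the projection onto the convex set $\{v:\|X^\top v\|_\infty\le\lambda\}$, so it is monotone and 1-Lipschitz. For $X$ as in (F1), its divergence equals $n-|A|$ at almost every $y$ [20].
* **(F3)** Let $x\sim\mathcal N(0,I_n/n)$. If $K:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $\mathbb E\,x^\top K(x)=n^{-1}\mathbb E\operatorname{div}K(x)$ (Stein's lemma [17]). If $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, then $\operatorname{Var}f(x)\le n^{-1}\mathbb E\|\nabla f(x)\|^2$ (the Gaussian Poincaré inequality [7]).
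* **(F4)** An $n\times m$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries has operator norm at most $2+\sqrt{m/n}$ with probability at least $1-2e^{-n/2}$ [21].

By (F4) and the law of large numbers, w.h.p. $\|X\|\le C$ and $\|\beta\|,\|z\|,\|y\|\le C\sqrt n$.

**Step 1.** We show that the standardized debiased errors
$$
W_j=\frac{g_j+\kappa(\hat\beta_j-\beta_j)}{\rho}
$$
behave like Gaussian variables independent of $\beta$.

**Lemma A.1.** *For every fixed $\lambda\in\Lambda$, Borel set $B$ and real number $w$,*
$$
p^{-1}\#\{j:\beta_j\in B,\ W_j\le w\}\xrightarrow{\ \mathbb P\ }\mathbb P(\Pi\in B)\,\Phi(w).
$$

**Step 2.** We count the selected variables. Let $W$ be standard normal and independent of $\Pi$, and set $Y=\kappa\Pi/\rho+W$. The symbols $\mathbb P'$ and $\mathbb E'$ integrate over $(\Pi,W)$ only, with the data held fixed. Define
$$
h_t(m)=\int_{-t}^t\big(x^2-1+\ell(t)\big)\,\phi(x-m)\,dx.
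$$
Call variable $j$ *$\gamma$-borderline* if $|g_j|\ge\lambda-\gamma$ and $|\hat\beta_j|\le\gamma$.

**Lemma A.2.** *Fix $\lambda\in\Lambda$.*

*(i) $V/p=F(\alpha)+o_{\mathbb P}(1)$ and $s=\mathbb P'(|Y|>\alpha)+o_{\mathbb P}(1)$.*

*(ii) W.h.p. $\kappa\ge c$. For each fixed $\gamma>0$, w.h.p. at most $C\gamma p$ variables are $\gamma$-borderline, where $C$ does not depend on $\gamma$.*

*(iii) We have $h_t\ge0$ and*
$$
\big(1+\alpha^2+\ell(\alpha)\big)\big(S(\alpha)-s\big)=\mathbb E'h_\alpha(\kappa\Pi/\rho)+\delta\kappa\,\frac{z^\top r}{\|r\|^2}+o_{\mathbb P}(1). \tag{A.2}
$$
*Moreover, $s\le S(\alpha)+o_{\mathbb P}(1)$.*

**Step 3.** We pass from one value of $\lambda$ to all of them.

**Lemma A.3.** *Let $H$ be continuous on $(0,\infty)\times[0,1]^2$. If $H(\alpha,V/p,s)\le o_{\mathbb P}(1)$ at each fixed $\lambda\in\Lambda$, then $\sup_{\lambda\in\Lambda}H(\alpha,V/p,s)\le o_{\mathbb P}(1)$.*

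Proposition 2.2 follows at once from Lemmas A.2 and A.3.

**Step 4.** We match the parametric curve with $q^\star$.

**Lemma A.4.** *There is $t_1>0$ such that $U$ is a decreasing homeomorphism from $[t_1,\infty]$ onto $[0,u^\star]$, with inverse $t^\star$. On $(t_1,\infty)$, the function $S$ is decreasing and smaller than $\delta$. If $u^\star<1$, then $S(t_1)=\delta$. The function $q^\star$ is continuous on $[0,u^\star]$.*

Appendix B carries out Steps 1 and 2, and Appendices C and D carry out Steps 3 and 4. Appendix E deduces the theorem.

## Appendix B. For a Single Value of $\lambda$

In this appendix the noise level may depend on $n$, provided it stays bounded. We need two rough bounds, which are proved in Section B.1.

**Lemma B.1.** *(i) For each $\omega\in(0,1)$ there is $\theta>0$ such that, w.h.p., every $b$ with at most $(1-\omega)n$ nonzero entries obeys*
$$
\|Xb\|\ge\theta\|b\|,\qquad \|y-Xb\|\ge\theta\|\beta-b\|.
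$$

*(ii) W.h.p., $c\le\rho\le C$ and $\lambda^2|A|\le Cp$ for all $\lambda\ge\lambda_0$. These constants do not depend on $\lambda_1$.*

In particular, w.h.p. $c\le\alpha\le C$ throughout $\Lambda$.

**Proof of Lemma A.1.** Let $\mathcal F$ be the $\sigma$-field generated by $\beta,z,X_2,\dots,X_p$. The vector $y'=y-\beta_1X_1$ is $\mathcal F$-measurable. For $t\in\mathbb R$, the *reduced problem at $t$* is the Lasso with design $(X_2,\dots,X_p)$ and response $y'+tX_1$. By (F2), its residual is
$$
r_t=Q(y'+tX_1),
$$
where $Q$ is an $\mathcal F$-measurable projection. Let $A_t$ be its support, and put $\kappa_t=1-|A_t|/n$ and $f(t)=X_1^\top r_t$.

Put $\Delta=\beta_1-\hat\beta_1$. Freezing the first coefficient of the full problem at $\hat\beta_1$ shows that $r=r_\Delta$, so $g_1=f(\Delta)$. By exchangeability and (A.1),
$$
\mathbb E|\hat\beta_1|\le\frac{\mathbb E\|y\|^2}{2\lambda p}=O(1).
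$$
Hence $\Delta=O_{\mathbb P}(1)$, and for every fixed $t$,
$$
\|r-r_t\|\le|\Delta-t|\,\|X_1\|=O_{\mathbb P}(1). \tag{B.1}
$$

*The increments of $f$.* Given $\mathcal F$, the variable $f(0)$ is $\mathcal N(0,\|r_0\|^2/n)$. By (B.1) and Lemma B.1(ii), this variance is w.h.p. at least $c$.

Next, $f(t)-f(0)=X_1^\top K(X_1)$, where $K(x)=Q(y'+tx)-Q(y')$. The map $K$ is $|t|$-Lipschitz and vanishes at zero. So the gradient of $x^\top K(x)$ has norm at most $2|t|\|x\|$. By (F2) and (F3),
$$
\mathbb E[f(t)-f(0)\mid\mathcal F]=t\,\mathbb E[\kappa_t\mid\mathcal F],\qquad \operatorname{Var}(f(t)-f(0)\mid\mathcal F)\le\frac{4t^2}n. \tag{B.2}
$$
This holds for any $\mathcal F$-measurable $t$.

*Near misses are rare.* Call $j$ a *near miss* if $j\notin A$ and $|g_j|\ge\lambda-n^{-1/4}$. If variable 1 is a near miss, then $\Delta=\beta_1$, so $f(\beta_1)$ lies within $n^{-1/4}$ of $\pm\lambda$. By (B.2),
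$$
f(\beta_1)=f(0)+m+O_{\mathbb P}(n^{-1/2})
$$
for some $\mathcal F$-measurable $m$. The conditional density of $f(0)$ is w.h.p. bounded by $C$. Hence the probability that variable 1 is a near miss tends to zero. By exchangeability and Markov's inequality, there are $o_{\mathbb P}(n)$ near misses.

The same conclusion holds for the reduced problem at any fixed $t$. Indeed, that problem is an instance of our model, with $p-1$ variables and with noise $z+tX_1$ of variance $\sigma^2+t^2/n$.

*The slope of $f$ is $\kappa$.* Fix $t$. By (B.1), $\|X^\top(r-r_t)\|=O_{\mathbb P}(1)$. So only $O_{\mathbb P}(\sqrt n)$ indices have $|X_j^\top(r-r_t)|>n^{-1/4}$. Any other index $j\ge2$ that lies in exactly one of $A$ and $A_t$ is a near miss for the problem that omits it. Therefore $\kappa_t=\kappa+o_{\mathbb P}(1)$.

This applies to $t=0$ as well, and all these variables lie in $[0,1]$, so $\mathbb E|\kappa_t-\kappa_0|\to0$. Since $\kappa_0$ is $\mathcal F$-measurable,
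$$
\mathbb E[\kappa_t\mid\mathcal F]=\kappa_0+o_{\mathbb P}(1)=\kappa+o_{\mathbb P}(1).
$$
Now (B.2) gives $f(t)-f(0)-\kappa t=o_{\mathbb P}(1)$ for each fixed $t$. The left side is $(\|X_1\|^2+1)$-Lipschitz in $t$, so the convergence is uniform on bounded intervals. We may thus substitute $t=\Delta=O_{\mathbb P}(1)$, which gives
$$
\rho W_1=g_1-\kappa\Delta=X_1^\top r_0+o_{\mathbb P}(1). \tag{B.3}
$$

*Two coordinates.* Let $\tilde r$ be the residual when variables 1 and 2 are both removed from the design and from the response. Applying (B.1) to the reduced problem at $0$ gives $\|r_0-\tilde r\|=O_{\mathbb P}(1)$. This difference is independent of $X_1$, so $X_1^\top(r_0-\tilde r)=o_{\mathbb P}(1)$. Also $\rho=\|\tilde r\|/\sqrt n+o_{\mathbb P}(1)$, and $\rho\ge c$ w.h.p. By (B.3) and symmetry,
$$
W_i=\sqrt n\,X_i^\top e+o_{\mathbb P}(1),\qquad i=1,2,
$$
where $e=\tilde r/\|\tilde r\|$ (or a fixed unit vector if $\tilde r=0$).

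The two variables $\sqrt nX_i^\top e$ are exactly independent standard normals, independent of $\beta$. So the exchangeable indicators $\mathbf 1\{\beta_j\in B,W_j\le w\}$ have means tending to $\mathbb P(\Pi\in B)\Phi(w)$ and pairwise covariances tending to zero. Chebyshev's inequality finishes the proof. ∎

**Proof of Lemma A.2.** Put
$$
Y_j=\kappa\beta_j/\rho+W_j=(g_j+\kappa\hat\beta_j)/\rho,
$$
and let $\psi(x)=\max(-\alpha,\min(x,\alpha))$. The optimality conditions give
$$
\rho|Y_j|=|g_j|+\kappa|\hat\beta_j|,\qquad g_j=\rho\,\psi(Y_j),\qquad \{j:|Y_j|>\alpha\}\subset A\subset\{j:|Y_j|\ge\alpha\}. \tag{B.4}
$$

By Lemma A.1, the bounded-Lipschitz distance between the empirical law of $(\beta_j,W_j)$ and the law of $(\Pi,W)$ is $o_{\mathbb P}(1)$. The maps $(b,w)\mapsto(ab+w,w)$ with $0\le a\le C$ have a common Lipschitz constant. So the distance between the empirical law of $(Y_j,W_j)$ and the $\mathbb P'$-law of $(Y,W)$ is also $o_{\mathbb P}(1)$, even though $\kappa/\rho$ is random. Since $Y$ has density at most 1,
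$$
\sup_{\text{intervals }I}\big|p^{-1}\#\{j:Y_j\in I\}-\mathbb P'(Y\in I)\big|=o_{\mathbb P}(1). \tag{B.5}
$$

*(i)* The formula for $s$ follows from (B.4) and (B.5). For null variables, $Y_j=W_j$. In Lemma A.1 with $B=\{0\}$, the convergence is uniform in $w$, because both sides are monotone and $\Phi$ is continuous. Together with (B.4), this gives the formula for $V$.

*(ii)* A $\gamma$-borderline variable has $\big||Y_j|-\alpha\big|\le\gamma/\rho$, so (B.5) bounds the number of such variables.

Next, $|Y_j|>\alpha+1$ forces $\kappa|\hat\beta_j|>\rho$. By (B.5) and (A.1), w.h.p.
$$
\Phi(-\alpha-1)-o_{\mathbb P}(1)\le\frac{\#\{j:|Y_j|>\alpha+1\}}p\le\frac{\kappa\|\hat\beta\|_1}{p\rho}\le C\kappa.
$$
As $\alpha\le C$, we get $\kappa\ge c$ w.h.p.

*(iii)* We have $\psi(Y_j)-W_j=\kappa(\beta_j-\hat\beta_j)/\rho$ and $X(\beta-\hat\beta)=r-z$. These give the exact identity
$$
\frac1p\sum_j\psi(Y_j)\big(\psi(Y_j)-W_j\big)=\frac{\kappa\,r^\top(r-z)}{p\rho^2}=\frac np-s-\frac np\,\kappa\,\frac{z^\top r}{\|r\|^2}. \tag{B.6}
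$$

By (ii) and Lemma B.1(i), w.h.p. $\|\hat\beta\|\le\|y-r\|/\theta\le C\sqrt n$, and hence $p^{-1}\sum_jW_j^2\le C$. Truncating the factor $W_j$ at $\pm M$ therefore changes the left side of (B.6) by at most $C/M$. After truncation, the summand is a bounded Lipschitz function of $(Y_j,W_j)$, with constants uniform over $\alpha\le C$. Letting $n\to\infty$ and then $M\to\infty$, we find that the left side equals
$$
\mathbb E'\psi(Y)^2-\mathbb E'W\psi(Y)+o_{\mathbb P}(1).
$$
Integration by parts, the definition of $h$, and (i) give
$$
\begin{aligned}
\mathbb E'W\psi(Y)&=\mathbb P'(|Y|\le\alpha)=1-s+o_{\mathbb P}(1),\\
\mathbb E'\psi(Y)^2&=\alpha^2s+(1-\ell(\alpha))(1-s)+\mathbb E'h_\alpha(\kappa\Pi/\rho)+o_{\mathbb P}(1).
\end{aligned}
$$
Substituting in (B.6) and rearranging proves (A.2).

It remains to check the signs of the two terms on the right of (A.2). The number $v=1-\ell(t)$ equals $\mathbb E[W^2\mid|W|\le t]$, so $h_t(0)=\int_{-t}^t(x^2-v)\phi(x)\,dx=0$. Symmetrizing in $x$ and subtracting a multiple of this integral, we obtain
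$$
h_t(m)=e^{-m^2/2}\int_{-t}^t(x^2-v)\big(\cosh(mx)-\cosh(m\sqrt v)\big)\phi(x)\,dx.
$$
The two factors in parentheses have the same sign, so $h_t\ge0$.

Finally, let $r^\circ$ be the Lasso residual for the response $X\beta$. Monotonicity in (F2) gives $z^\top r\ge z^\top r^\circ$. The vector $r^\circ$ is independent of $z$ and has norm $O_{\mathbb P}(\sqrt n)$, so $z^\top r^\circ=O_{\mathbb P}(\sqrt n)$. Hence $-z^\top r/\|r\|^2\le o_{\mathbb P}(1)$, and (A.2) yields $s\le S(\alpha)+o_{\mathbb P}(1)$. ∎

### B.1. Proof of the auxiliary lemma

*(i)* Write $z=\sigma\sqrt n\,X_0$, where $X_0$ is one more independent Gaussian column. Then $y=\tilde X\tilde\beta$, with $\tilde X=(X,X_0)$ and $\tilde\beta=(\beta,\sigma\sqrt n)$. By (F4), w.h.p. $\|\tilde X\|\le C_0$, where $C_0$ depends only on $\delta$.

Condition on $\beta$. Consider the subspaces spanned by $\tilde\beta$ and at most $(1-\omega)n$ of the first $p$ coordinate vectors. There are at most $2^p$ of them. For $\theta<1$, the unit sphere of each has a $\theta$-net with at most $(3/\theta)^{(1-\omega)n+1}$ points. For a fixed unit vector $v$ and $x>0$, Markov's inequality gives
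$$
\mathbb P(\|\tilde Xv\|\le x)\le e^{n/2}\,\mathbb E e^{-\chi^2_n/(2x^2)}\le(2x)^n.
$$

Suppose that $\|\tilde X\|\le C_0$ and that some unit vector $v$ in one of the subspaces has $\|\tilde Xv\|<\theta$. Then some net point $v'$ has $\|\tilde Xv'\|\le(C_0+1)\theta$. This has probability at most
$$
2^p\,(3/\theta)^{(1-\omega)n+1}\big(2(C_0+1)\theta\big)^n,
$$
which tends to zero if $\theta$ is small enough. The vectors $(b,0)$ and $\tilde\beta-(b,0)$ lie in one of the subspaces, so both inequalities follow.

*(ii)* The upper bounds follow from $\|r\|\le\|y\|$ and $\lambda^2|A|\le\|X^\top r\|^2$.

For the lower bound, choose $a\in(0,1/2)$ so small that w.h.p. at least $2an$ coefficients have $|\beta_j|\ge a$. If $|A|\ge an$, then $\|X\|\|r\|\ge\lambda_0\sqrt{an}$. Otherwise at least $an$ of those coefficients are unselected, and (i) with $\omega=1/2$ gives $\|r\|\ge\theta\|\beta-\hat\beta\|\ge\theta a\sqrt{an}$. ∎

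## Appendix C. For All Values of $\lambda$ at Once

**Proof of Lemma A.3.** By (F2), $r(\lambda)=\lambda P(y/\lambda)$, where $P$ is the projection onto $\{v:\|X^\top v\|_\infty\le1\}$. The map $P$ is 1-Lipschitz and fixes zero, so
$$
\|r(\lambda')-r(\lambda)\|\le2\|y\|\,|\lambda'-\lambda|/\lambda. \tag{C.1}
$$

Fix a small $\gamma\in(0,1/2)$ and a finite grid in $\Lambda$ of mesh at most $\gamma^2$. W.h.p., Lemma A.2(ii) holds at every grid point. We work on this event, intersected with the events of Lemma B.1 and the norm bounds of Appendix A. No constant below depends on $\gamma$.

Let $\lambda'\in\Lambda$, and let $\lambda$ be a nearest grid point. Primes denote quantities at $\lambda'$. By (C.1),
$$
\|r'-r\|+\|g'-g\|\le C\gamma^2\sqrt p,\qquad|\alpha'-\alpha|\le C\gamma^2.
$$

A variable in $A'\setminus A$ is either $\gamma$-borderline at $\lambda$ or has $|g'_j-g_j|\ge\gamma-\gamma^2\ge\gamma/2$. Hence $|A'\setminus A|\le C\gamma p$.

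Since $\kappa\ge c$, it follows that $|A\cup A'|\le(1-c/2)n$ when $\gamma$ is small. Lemma B.1(i) then gives
$$
\|\hat\beta'-\hat\beta\|\le\|r'-r\|/\theta\le C\gamma^2\sqrt p.
$$
A variable in $A\setminus A'$ is either $\gamma$-borderline at $\lambda$ or has $|\hat\beta'_j-\hat\beta_j|>\gamma$. Hence $|A\setminus A'|\le C\gamma p$ as well.

Thus, throughout $\Lambda$, the triple $(\alpha,V/p,s)$ is within $C\gamma$ of its value at a grid point. It also stays in a fixed compact set, on which $H$ is uniformly continuous. Apply the hypothesis at the finitely many grid points, and then let $\gamma\to0$. ∎

## Appendix D. Parametrizing the Boundary

**Proof of Lemma A.4.** Put
$$
D=(1+t^2)N+2t\phi=N(1+t^2+\ell),\qquad R=\frac{1+t^2-\delta}D=\frac{1-S}N.
$$
Since $F=(1-\epsilon)(1-N)$, we have
$$
\epsilon(1-U)=N\,(R-1+\epsilon). \tag{D.1}
$$
The numerator on the left of (2.2) equals $1+t^2-\delta-(1-\epsilon)D$. So (2.2) reads $\epsilon(1-u)=N(R-1+\epsilon)$, that is, $u=U(t)$.

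Let $J=\delta tN-2(1-\delta)\phi$. Using $D'=2tN+4\phi$, we find
$$
R'=2J/D^2,\qquad \delta-S=tJ/D.
$$
If $\delta<1$, then $J$ is strictly increasing and vanishes at $t_0$. In that case $S(t_0)=\delta$ and $R(t_0)=1-\epsilon^\star$. If $\delta\ge1$, set $t_0=0$. Then $J>0$ on $(0,\infty)$, and $R(t)\le t/(2\phi(t))$, a bound that tends to zero as $t\to0$. In both cases, on $(t_0,\infty)$ we have $S<\delta$, and $R$ increases strictly to 1.

If $\delta<1$ and $\epsilon>\epsilon^\star$, take $t_1=t_0$. Then $S(t_1)=\delta$, and (D.1) gives $U(t_1)=u^\star$. Otherwise, take the positive $t_1\ge t_0$ with $R(t_1)=1-\epsilon$, so that $U(t_1)=1=u^\star$.

In either case the right side of (D.1) is nonnegative on $[t_1,\infty)$ and increases strictly to $\epsilon$. So $U$ decreases strictly from $u^\star$ to $0$ there. For $u\in(0,u^\star]$, equation (2.2) thus has exactly one root in $[t_1,\infty)$, and this must be its largest root.

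The function $S=\epsilon U+F$ decreases on the same interval. Finally, $q^\star(U(t))=F(t)/S(t)$ is continuous in $t$. It tends to zero as $t\to\infty$, because $S(t)\ge\delta/(2+t^2)$. ∎

## Appendix E. Proof of Theorem 2.1

**Parts (a), (b) and (c).** Let $\sigma\ge0$. By Lemma B.1(ii), w.h.p. $\mathrm{TPP}(\lambda)\le C/\lambda^2$ for all $\lambda\ge\lambda_0$. The function $q^\star$ is continuous and vanishes at zero. We can therefore choose $\lambda_1$ so that, w.h.p., the inequalities in (2.1) hold for all $\lambda>\lambda_1$.

It remains to treat $\Lambda=[\lambda_0,\lambda_1]$. By Lemmas A.2 and A.3, there is $c_0>0$ such that, uniformly on $\Lambda$,
$$
\frac Vp=F(\alpha)+o_{\mathbb P}(1),\qquad \epsilon\,\mathrm{TPP}\le\min\{S(\alpha),\delta-c_0\}-F(\alpha)+o_{\mathbb P}(1). \tag{E.1}
$$
In particular, $\mathrm{TPP}\le U(\alpha)+o_{\mathbb P}(1)$.

We first check that w.h.p. $\mathrm{TPP}\le u^\star$ on $\Lambda$. Only the case $u^\star<1$ needs an argument, and then $\epsilon u^\star=\delta-F(t_1)$. The continuous function $\min\{S(t),\delta-c_0\}-F(t)$ is strictly below $\epsilon u^\star$ at every $t>0$. For $t>t_1$ this holds because $U(t)<u^\star$, and for $t\le t_1$ because $F(t)\ge F(t_1)$. W.h.p. $\alpha$ stays in a compact subset of $(0,\infty)$, so (E.1) proves the claim.

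Now let $G=F\circ t^\star$, a continuous increasing function on $[0,u^\star]$. If $\alpha\le t_1$, then $G(\mathrm{TPP})\le F(t_1)\le F(\alpha)$. If $\alpha>t_1$, then uniform continuity gives
$$
G(\mathrm{TPP})\le G(U(\alpha))+o_{\mathbb P}(1)=F(\alpha)+o_{\mathbb P}(1).
$$
W.h.p. $F(\alpha)$ is bounded away from zero on $\Lambda$. So, uniformly on $\Lambda$,
$$
q^\star(\mathrm{TPP})=\frac{G(\mathrm{TPP})}{G(\mathrm{TPP})+\epsilon\,\mathrm{TPP}}\le\frac{F(\alpha)}{F(\alpha)+\epsilon\,\mathrm{TPP}}+o_{\mathbb P}(1)=\mathrm{FDP}+o_{\mathbb P}(1).
$$
This proves (a) and (b). Part (c) follows because (2.1) covers all $\lambda\ge\lambda_0$ at once.

**Part (d).** By continuity, $q(u)>q^\star(u)$ for some $u\in(0,u^\star)$. Put $t=t^\star(u)>t_1$. For a large constant $L\ge\lambda_0$, let $\Pi=0$ with probability $1-\epsilon$. Otherwise let $\Pi=\Pi^\star$, where $\log\Pi^\star$ is uniform on $[L,2L]$. We show that the path passes close to $(u,q^\star(u))$.

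*The slack is small.* On $[-\alpha,\alpha]$ we have $|x^2-1+\ell(\alpha)|\le\alpha^2$. Since $h_\alpha(0)=0$ and $\int|\phi'|\le1$, it follows that $h_\alpha(m)\le\alpha^2|m|$. Also,
$$
\int_0^\infty h_\alpha(m)\,dm\le\alpha^2\int_0^\infty\mathbb P'(|m+W|\le\alpha)\,dm=\alpha^3.
$$
The measure $dm/m$ is invariant under scaling. So, whatever the value of $\kappa/\rho$,
$$
\mathbb E'h_\alpha(\kappa\Pi/\rho)\le\frac1L\int_0^\infty h_\alpha(m)\,\frac{dm}m\le\frac{\alpha^2+\alpha^3}L,
$$
where we split the integral at $m=1$.

For the noise term, $z^\top r/\|r\|^2\le\|z\|/\|r\|=\sigma\alpha/\lambda+o_{\mathbb P}(1)$. By Lemmas A.2(iii) and A.3, uniformly on any fixed interval $[L,\lambda_1]$,
$$
|s-S(\alpha)|\le\frac{1+\alpha+\delta\bar\sigma}L+o_{\mathbb P}(1). \tag{E.2}
$$

*The path reaches $\alpha=t$.* Take $\lambda=L$ and consider the event $\{\alpha\ge t\}$. On this event, Lemmas A.2 and A.4 give
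$$
\mathrm{TPP}\le u+o_{\mathbb P}(1),\qquad s\le S(t)+o_{\mathbb P}(1).
$$
Put $\kappa_*=\frac12(1-S(t)/\delta)$, which is positive and does not depend on $L$. The second bound implies $\kappa\ge\kappa_*$, apart from an event of vanishing probability. For large $L$ we then have
$$
\frac{\kappa\Pi^\star}\rho-\alpha=\alpha\Big(\frac{\kappa\Pi^\star}L-1\Big)\ge t\Big(\frac{\kappa_*e^L}L-1\Big)=:m_L.
$$
Subtracting the two formulas in Lemma A.2(i) yields
$$
\mathrm{TPP}=\mathbb P'\big(|\kappa\Pi^\star/\rho+W|>\alpha\big)+o_{\mathbb P}(1)\ge\Phi(m_L)-o_{\mathbb P}(1).
$$
Choose $L$ so large that $\Phi(m_L)>u$. The two bounds on the TPP are then incompatible, so $\alpha(L)<t$ w.h.p.

On the other hand, Lemma B.1(ii) gives $\alpha(\lambda_1)\ge\lambda_1/C>t$ w.h.p., for a large enough constant $\lambda_1$. By (C.1), $\alpha(\cdot)$ is continuous. So w.h.p. there is $\hat\lambda\in[L,\lambda_1]$ with $\alpha(\hat\lambda)=t$.

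*Conclusion.* At $\hat\lambda$, Proposition 2.2 and (E.2) give
$$
\frac Vp=F(t)+o_{\mathbb P}(1),\qquad|s-S(t)|\le\frac{1+t+\delta\bar\sigma}L+o_{\mathbb P}(1).
$$
Hence $(\mathrm{TPP}(\hat\lambda),\mathrm{FDP}(\hat\lambda))$ is within $O(1/L)+o_{\mathbb P}(1)$ of
$$
\big(U(t),F(t)/S(t)\big)=(u,q^\star(u)).
$$
The implied constant depends only on $t,\delta,\epsilon$ and $\bar\sigma$. Since $q$ is continuous, a large enough $L$ gives, w.h.p.,
$$
\mathrm{FDP}(\hat\lambda)<q(\mathrm{TPP}(\hat\lambda))-\tfrac12\big(q(u)-q^\star(u)\big).
$$
As $\hat\lambda\ge\lambda_0$, the event (2.1) with $q$ in place of $q^\star$ has probability tending to zero for every $\eta\le\frac12(q(u)-q^\star(u))$. ∎
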